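# Sampling minimal boolean patterns: coin flipping is nearly optimal in the worst case, unless NP = RP

Claude

*Autonomous unpublished manuscript*

**Abstract** The non-uniformity of a pattern sampler is the ratio of its largest to its smallest output probability. We study how small this ratio can be, in the worst case, for polynomial-time samplers of minimal expressions in disjunctive normal form (DNF) at support threshold one. For $n$ transactions of length at most $w$, without negated items, flipping a coin for each item occurrence achieves $2^{nw}$. We prove that for every $\epsilon>0$ there is a constant $w$ for which no polynomial-time sampler achieves $2^{(1-\epsilon)nw}$, unless NP = RP. All minimal AND-clauses of these datasets can be listed in polynomial time, so the difficulty comes from disjunction alone. Under the same assumption we obtain optimal exponents for datasets with at most $\log^2 n$ items and, on unrestricted datasets, for minimal AND-clauses and for minimal DNF expressions with negation. Finally, with no complexity assumption, we construct datasets on which mixing time times non-uniformity is at least $2^{(1-\epsilon)nw}$ for every Markov chain that walks on the minimal expressions and changes few clauses per step.

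**Keywords** Minimal generators · Minimal boolean expressions · Pattern sampling · Hardness of approximation · Markov chain monte carlo

## 1 Introduction

A DNF expression is minimal for a dataset if no sub-expression selects the same transactions. Such expressions are usually too numerous to list, and Li and Zaki (2016) proposed to sample them with a Markov chain. They measure quality by *non-uniformity*, the ratio between the probabilities of the most and the least likely pattern. Their Theorem 3 gives the bound $1/\alpha$, where $\alpha$ is a parameter with default value 0.9.

That bound concerns the stationary distribution. The time needed to reach it is studied experimentally, and efficiency is left as an open issue. We ask what non-uniformity can be guaranteed in polynomial time, by any method.

There is a trivial answer. Suppose there are $n$ transactions of length at most $w$. Keep each item occurrence with probability $1/2$, and read the non-empty remainders of the transactions as clauses. Output their disjunction if it is minimal, and the empty expression otherwise. Every minimal expression has probability at least $2^{-nw}$, so the non-uniformity is at most $2^{nw}$. We show that, unless NP = RP, not even the leading constant in this exponent can be improved in general.

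**Table 1** Two clauses competing for transaction 3

| Tid | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Items | AB | CD | ACD | B | C | D |

Table 1 shows the source of the difficulty. The clauses AB and CD are both minimal, and they select disjoint sets of transactions. Yet (AB OR CD) is not minimal, since (A OR CD) also selects exactly 1, 2 and 3. Transaction 3 must be left out for the item B to be needed, and when it is left out the clause CD cannot be used. Our main construction uses such double roles to encode a constraint system, while spending only a tiny fraction of the dataset on the encoding.

We work at support threshold one, and without negated items unless stated otherwise. For every fixed $\epsilon>0$, our contributions are as follows:

(a) Unless NP = RP, no polynomial-time sampler on datasets with $m$ items has non-uniformity $2^{(1-\epsilon)m}$ for minimal AND-clauses, or $2^{(1-\epsilon)nm}$ for minimal DNFs with negation (Theorem 1). Coin flipping achieves $2^m$ and $2^{nm}$.

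(b) Unless NP = RP, the bound $2^{(1-\epsilon)nw}$ is unattainable for minimal DNFs even when $w$ is a suitable constant, and $2^{(1-\epsilon)nm}$ is unattainable even when $m\le\log^2 n$ (Theorem 2, our main result). The latter extends to $m=O(\log n)$ unless NP has randomized quasi-polynomial algorithms.

(c) Unconditionally, there are datasets with constant $w$ on which mixing time times non-uniformity is at least $2^{(1-\epsilon)nw}$ for every chain on the minimal DNFs that changes at most $\delta n$ clauses per step (Theorem 3). Here $\delta>0$ depends only on $\epsilon$.

### 1.1 Preliminaries

*Dataset:* A dataset has $n$ transactions over $m$ items. We treat a transaction as a set of items, and $w$ denotes an upper bound on its length. Logarithms are to base 2, $[k]=\{1,\dots,k\}$, and $h$ is the binary entropy function.

*Minimal expressions:* A *clause* is a non-empty set of literals, read as their conjunction. A DNF expression $Z$ is a set of clauses, read as their disjunction. Its *size* $|Z|$ is the sum of the lengths of its clauses, and its *tidset* $T(Z)$ is the set of transactions satisfying it. We adopt as our definition the characterization of minimality in Li and Zaki (2016, Theorem 1).

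**Definition 1** $Z$ is a *minDNF* if the following hold:

(a) Every clause has a *private* transaction, which satisfies it and no other clause.

(b) In every clause of length at least two, every literal has a *critical* transaction, which lies outside $T(Z)$ and satisfies all other literals of that clause.

A *minAND* is a clause that is a minDNF by itself. Every clause of a minDNF is a minAND. We call the first private transaction of a clause its *owner*, so distinct clauses have distinct owners.

This is the "support-less" setting that Li and Zaki use by default for classification: both support thresholds equal one, and no overlap between clauses is required. We count the empty expression as a pattern. Other conventions for it, or for expressions true on every transaction, concern only expressions made of single-literal clauses and do not affect our results.

*Samplers:* A sampler is a randomized algorithm that outputs a pattern of its input dataset. Its *non-uniformity* is the ratio of the largest to the smallest output probability, over all patterns. To each pattern class we attach a number $N$:

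| Pattern class | minAND | minDNF | minDNF with negation |
|---|---|---|---|
| $N$ | $m$ | $nw$ | $nm$ |

**Lemma 1** *Each class has at most $2^N$ patterns, and at most $2^{h(\eta)N}$ patterns of size at most $\eta N$, for $\eta\le1/2$. Each has a polynomial-time sampler with non-uniformity at most $2^N$.*

*Proof* A minAND is a subset of the items. For a minDNF, give each transaction one bit for each literal that is true in it. There are at most $w$ such literals, or $m$ with negation. Record each clause in the bits of its owner, and set all other bits to zero.

In every class this encodes a pattern $Z$ injectively by $N$ bits, of which $|Z|$ are ones. The counts follow, since $\sum_{i\le\eta N}\binom Ni\le2^{h(\eta)N}$. To sample, decode $N$ random bits, and output the result if it is a pattern and the empty expression otherwise. Every pattern has probability between $2^{-N}$ and 1. □

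*Rich and poor datasets:* Throughout, fix $\epsilon\in(0,1)$. Choose $\delta<1/100$, with $1/\delta$ an integer, so small that

$$\eta=12\delta\quad\text{satisfies}\quad \eta+h(\eta)\le\epsilon/2 .$$

For a given pattern class, a dataset is *rich* if it has at least $2^{(1-\eta)N}$ patterns. It is *poor* if all its patterns have size at most $\eta N$.

**Lemma 2** *On a rich dataset, a sampler with non-uniformity at most $2^{(1-\epsilon)N}$ outputs a pattern of size greater than $\eta N$ with probability at least $1-2^{-\epsilon N/2}$.*

*Proof* Some pattern has probability at most $2^{-(1-\eta)N}$, so every pattern has probability at most $2^{(\eta-\epsilon)N}$. By Lemma 1, the patterns of size at most $\eta N$ have total probability at most $2^{(h(\eta)+\eta-\epsilon)N}$. □

Such a sampler therefore distinguishes rich datasets from poor ones, with one-sided error. To prove a lower bound, it suffices to map the yes-instances of an NP-hard problem to rich datasets and its no-instances to poor ones.

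Both of our reductions use blocks of $b$ items, where $b$ is an even constant large enough that

$$\binom b{b/2}\ge2^{(1-\delta)b}.\tag{1}$$

## 2 Related work

Minimal generators of itemsets go back to Bastide et al. (2000), and the BLOSOM framework of Zhao et al. (2006) enumerates minimal Boolean expressions. Li and Zaki (2016) give chains for minANDs and minDNFs, without a worst-case bound on mixing time. Among other pattern samplers, Boley et al. (2011) draw itemsets directly from certain weighted distributions, and Dzyuba et al. (2017) obtain accuracy guarantees with the help of a constraint solver.

The closest lower bound in pattern mining is due to Boley and Grosskreutz (2009). They show that the number of frequent itemsets is hard to approximate, assuming that NP has no randomized subexponential algorithms. Zhang and Gionis (2020) transfer this to the sampling of rules. The hardness for frequent itemsets depends on the support threshold. At threshold one they form a union of $n$ power sets, which can be sampled uniformly by the method of Karp et al. (1989). Our bounds hold at threshold one, and they identify the optimal exponent. We know of no published lower bound for sampling minDNFs.

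Proving sampling hard by making large solutions dominate is a classical idea (Jerrum et al. 1986; Zuckerman 1996). Goldberg et al. (2016) prove hardness of approximate counting for several kinds of inclusion-minimal structures. For two-spin systems on regular graphs with $s$ vertices, in the non-uniqueness regime, Sly and Sun (2012) rule out approximation within $e^{cs}$ for some $c>0$.

For satisfiability, a gap with the optimal exponent follows by adding unconstrained variables. Such padding does not help here. Our patterns are closed under deletion of clauses, so an unconstrained part supplies patterns on no-instances as well.

We borrow several ingredients. Blocks whose minimal transversals are their half-size subsets are a standard extremal example; see Cochefert et al. (2015). The conflict systems of Sect. 4 are the construction of Feige et al. (1996). Slow mixing caused by two phases on an expanding graph is familiar from Dyer et al. (2002). The hardness results we start from are stated as Facts 1 and 2.

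## 3 Hardness for minimal AND-clauses

We begin with the simpler reduction, in which even one long clause is hard to find. Call two vertices of a hypergraph *neighbors* if they are distinct and share an edge. The following is due to Dinur et al. (2005). For the degree bound, see Guruswami and Lee (2015, Theorem 5 and Appendix B.2).

**Fact 1** *For every $\delta>0$ there is a constant $d$ such that, for hypergraphs with $s$ vertices, each having at most $d$ neighbors, it is NP-hard to distinguish these cases:*

- *Yes: some set of at most $\delta s$ vertices meets every edge.*
- *No: every set of more than $\delta s$ vertices contains an edge.*

By taking disjoint copies we may assume that $s$ is large. Fix an even $b\ge1/\delta$ satisfying Eq. (1), and let $q=\lceil s^{2/3}\rceil$. The items are a block $W_v$ of $b$ items for each vertex $v$, and two sets $P,P'$ of $q$ *tags* each. Let $W=\bigcup_vW_v$. There are three kinds of transactions:

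(a) A *probe* $W\cup\{i,j\}$ for each $i\in P$ and $j\in P'$.

(b) Two *guards*, $W\cup P$ and $W\cup P'$.

(c) A *witness* $r(v,U,S)$ for each vertex $v$, each set $U$ of neighbors of $v$ that meets every edge through $v$, and each $S\subset W_v$ of size $b/2-1$. It contains all items except those of $W_v\setminus S$ and of the blocks $W_u$, $u\in U$.

There are at most $s2^{d+b}$ witnesses. So for large $s$ we have $n\le(1+\delta)q^2$, $2q\le\delta sb$ and $m\le(1+\delta)sb$.

**Lemma 3** *In the yes case the dataset is rich, both for minANDs and for minDNFs with negation.*

*Proof* Let $Y$ meet every edge, with $|Y|\le\delta s$. For $v\notin Y$, let $U_v$ be the set of neighbors of $v$ in $Y$. Let $R$ consist of the guards and all witnesses $r(v,U_v,S)$ with $v\notin Y$. Consider a clause

$$X=\{i,j\}\cup\bigcup_{v\notin Y}X_v,\qquad i\in P,\quad j\in P',\quad X_v\subset W_v,\quad |X_v|=b/2 .$$

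No member of $R$ contains $X$, since a guard lacks $i$ or $j$, and $|S|<|X_v|$. For each $e\in X$, some member of $R$ contains $X\setminus\{e\}$. This is a guard if $e$ is a tag, and $r(v,U_v,X_v\setminus\{e\})$ if $e\in X_v$. The only probe containing $X$ is $W\cup\{i,j\}$.

Hence each such $X$ is a minAND, and choosing one for every pair $(i,j)$ gives a minDNF. Each pair has at least $2^{(1-\delta)^2sb}\ge2^{(1-3\delta)m}$ choices. This gives at least $2^{(1-4\delta)nm}$ minDNFs. □

**Lemma 4** *In the no case every minAND, even with negation, has at most $4\delta m$ literals.*

*Proof* Let $X$ be a minAND. Let $F$ be the set of vertices $v$ such that $X$ has at least two unnegated items in $W_v$. Take $v\in F$ and one such item $e$.

A critical transaction for $e$ lacks $e$, so it is a witness $r(v',U,S)$. It contains every other unnegated item of $X$, so it meets $W_u$ for every $u\in F$. Thus $U\cap F=\emptyset$. Since it lacks $e\in W_v$ and $v\notin U$, we have $v'=v$. Every edge through $v$ therefore meets $U$, and is not contained in $F$. As $v\in F$ was arbitrary, $F$ contains no edge, and $|F|\le\delta s$.

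So $X$ has at most $\delta sb+s\le2\delta m$ unnegated items from $W$. It has at most $2q\le\delta m$ tag literals. Finally, some transaction satisfies $X$, and every transaction lacks at most $(d+1)b\le\delta m$ items of $W$. This bounds the number of negated items from $W$. □

**Theorem 1** *Unless NP = RP, no polynomial-time sampler guarantees non-uniformity at most $2^{(1-\epsilon)m}$ for minANDs, or at most $2^{(1-\epsilon)nm}$ for minDNFs with negation.*

*Proof* A minDNF has at most $n$ clauses, so by Lemma 4 the no case gives a dataset that is poor for both classes. Apply Fact 1 and Lemmas 2 and 3. □

## 4 Hardness for minimal boolean expressions

Theorem 1 leaves open the possibility that minDNFs are easy to sample whenever the minANDs can be listed. They can be listed in polynomial time when transactions have bounded length, and when there are $O(\log n)$ items. We now show that neither restriction helps. From here on there are no negated items.

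**Theorem 2** *For every $\epsilon\in(0,1)$ there are constants $w$ and $c$ such that no polynomial-time minDNF sampler guarantees non-uniformity at most*

(a) *$2^{(1-\epsilon)nw}$ on datasets with transactions of length at most $w$, unless NP = RP;*

(b) *$2^{(1-\epsilon)nm}$ on datasets with $m\le\log^2n$, unless NP = RP;*

(c) *$2^{(1-\epsilon)nm}$ on datasets with $m\le c\log n$, unless every problem in NP has a randomized algorithm running in time $\ell^{O(\log\ell)}$ on inputs of length $\ell$.*

One construction, with three choices of parameters, gives all three parts.

### 4.1 Conflict systems

A *conflict system* of degree $d$ is a graph on $s$ *variables* with maximum degree at most $d$. Each variable $x$ has a set of *labels*, contained in $[d]$. For adjacent variables $x,x'$, certain pairs $(x,a)$ and $(x',a')$ are declared to be in conflict with each other. The *value* of the system is the largest fraction of its variables that can be labeled without a conflict.

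**Fact 2** *For every $\delta>0$ there is a constant $d$ such that it is NP-hard to distinguish conflict systems of degree $d$ and value 1 from those of value at most $\delta$.*

This is a standard consequence of the PCP theorem (Arora and Safra 1998; Arora et al. 1998) and parallel repetition (Raz 1998), in the bounded-degree form of Feige (1998). Those results give systems of binary constraints, with bounded alphabet and degree, for which it is NP-hard to tell whether all constraints or at most a $\delta$ fraction can be satisfied. Make each constraint a variable, whose labels are its satisfying assignments, and let two assignments conflict when they disagree.

Write $\Gamma(x)$ for the neighbors of $x$, and $\Gamma[x]=\Gamma(x)\cup\{x\}$. Put $\chi=d^2+1$. Greedily give each variable a color $\kappa(x)\in[\chi]$, so that the members of each $\Gamma[x]$ have distinct colors.

### 4.2 The dataset

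*Parameters:* Let $\Delta=d(d+1)$. Fix the following constants, in this order:

- an even $b\ge4\chi/\delta$ satisfying Eq. (1);
- an integer $K_0\ge2$ with $\Delta(1-\delta/\Delta)^{K_0}\le\delta$;
- an integer $B_0\ge\max(\chi d,K_0/\delta)$ such that $B(1+d2^b)\le\delta\binom B2$ for all $B\ge B_0$.

The construction takes positive integers $k,q,B,K$ satisfying

$$s\le q^k,\qquad \chi k(q+1)^{k-1}\le\delta s,\qquad B\ge\max(B_0,k),\qquad K_0\le K\le\delta B.\tag{2}$$

*Items:* There are blocks $W_1,\dots,W_B$ of $b$ items each, with union $W$. These are shared by all variables. Each color $\kappa$ also has its own items:

- *switches* $o_{\kappa,z}$ for $z\in[B]$;
- *alarms* $y_{\kappa,\kappa',a}$ for $\kappa'\in[\chi]$ and $a\in[d]$;
- $k$ groups of $q$ *address items*.

Give each variable $x$ an *address* $I_x$, consisting of one item from each group of its color. Since $s\le q^k$, the addresses can be chosen distinct. Let $L_x$ consist of $I_x$ and all switches and alarms of color $\kappa(x)$. We abbreviate

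$$o(x,z)=o_{\kappa(x),z},\qquad y(x;x',a')=y_{\kappa(x),\kappa(x'),a'}\quad\text{for }x'\in\Gamma(x).$$

For fixed $x$, distinct pairs $(x',a')$ give distinct alarms, and the sets $L_{x'}$ with $x'\in\Gamma[x]$ are disjoint.

*Transactions:* Each variable $x$ contributes three kinds of transactions.

(a) For each $K$-subset $O$ of $[B]$, a *probe* $p(x,O)=L_x\cup\bigcup_{z\notin O}W_z$.

(b) For each $e\in I_x$, a *guard* $(L_x\cup W)\setminus\{e\}$.

(c) For each label $a$ of $x$, each $z\in[B]$ and each $S\subset W_z$ of size $b/2-1$, a *witness* $r(x,a,z,S)$. It is obtained from $W\cup\bigcup_{x'\in\Gamma[x]}L_{x'}$ by removing

- the items of $W_z\setminus S$ and the switch $o(x,z)$,
- the alarm $y(x;x',a')$ for each $(x',a')$ in conflict with $(x,a)$, and
- the alarm $y(x';x,a)$ for each $x'\in\Gamma(x)$.

Witnesses play the double role seen in Table 1. Leaving the witnesses of $(x,a)$ out of the tidset makes long clauses at $x$ minimal. It also forces an alarm into most clauses at each neighbor of $x$. There the alarm prevents witnesses of conflicting labels from being critical for block items.

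Three properties follow directly from the construction and the coloring.

**(P1)** The transactions containing $I_x$ are exactly the probes of $x$ and the witnesses of variables in $\Gamma[x]$. Indeed, a guard has only $k-1$ address items. In any other transaction, the address items of one color, if there are any, form a single address.

**(P2)** Within $W\cup L_x$, the witness $r(x,a,z,S)$ lacks exactly $W_z\setminus S$, the switch $o(x,z)$, and the alarms $y(x;x',a')$ with $(x',a')$ in conflict with $(x,a)$.

**(P3)** Within $W\cup L_x$, a witness $r(x',a',z,S)$ with $x'\in\Gamma(x)$ lacks exactly $W_z\setminus S$ and $y(x;x',a')$.

*Size:* Each variable has $Q=\binom BK\ge\binom B2$ probes, and at most $k+dB2^b\le\delta Q$ other transactions. Every transaction has at most $(d+1)(k+B+\chi d)\le3\chi B$ items outside $W$. Writing $n_0=sQ$ for the number of probes, we therefore have

$$n_0\le n\le(1+\delta)n_0,\qquad w:=(b+3\chi)B\le(1+\delta)bB,\tag{3}$$

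and $w$ bounds the transaction length. The terms rich and poor now refer to $N=nw$.

### 4.3 A labeling yields many patterns

**Lemma 5** *If the conflict system has value 1, the dataset is rich.*

*Proof* Let $x\mapsto a_x$ be a conflict-free labeling of all variables. Let $R$ consist of all guards and all witnesses of the form $r(x,a_x,z,S)$. For a probe $p(x,O)$, choose a set $X_z\subset W_z$ of size $b/2$ for each $z\notin O$, and form the clause

$$X=I_x\cup\{o(x,z):z\in O\}\cup\{y(x;x',a_{x'}):x'\in\Gamma(x)\}\cup\bigcup_{z\notin O}X_z .$$

First, $p(x,O)$ is the only probe containing $X$. Probes of other variables are excluded by (P1). If $O'\ne O$, then $p(x,O')$ lacks $X_z$ for some $z\in O'\setminus O$.

Second, no member of $R$ contains $X$. By (P1) we need only consider witnesses of variables in $\Gamma[x]$. A witness in $R$ of a neighbor $x'$ lacks $y(x;x',a_{x'})$. The witness $r(x,a_x,z,S)$ lacks $o(x,z)\in X$ if $z\in O$, and lacks an item of $X_z$ if $z\notin O$.

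Third, for every $e\in X$ some member of $R$ contains $X\setminus\{e\}$, as listed in Table 2. The entries follow from (P2) and (P3). The second and fourth use the fact that no $(x',a_{x'})$ conflicts with $(x,a_x)$.

**Table 2** Critical transactions for the clause $X$

| Item $e$ | Member of $R$ containing $X\setminus\{e\}$ |
|---|---|
| $e\in I_x$ | the guard $(L_x\cup W)\setminus\{e\}$ |
| $o(x,z)$, $z\in O$ | $r(x,a_x,z,S)$, for any $S$ |
| $y(x;x',a_{x'})$ | $r(x',a_{x'},z,S)$, for any $z\in O$ and any $S$ |
| $e\in X_z$, $z\notin O$ | $r(x,a_x,z,X_z\setminus\{e\})$ |

Now choose one such clause for every probe. Each probe is private to its clause, and the tidset of the disjunction avoids $R$. Hence the disjunction is a minDNF. Different choices give different expressions, and by Eqs. (1) and (3) their number is

$$\binom b{b/2}^{(B-K)n_0}\ge2^{(1-\delta)^2bBn_0}\ge2^{(1-4\delta)nw}.\qquad\square$$

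### 4.4 A large pattern yields a labeling

Let $Z$ be an arbitrary minDNF of the dataset. For each variable $x$ and label $a$, define

$$A(x,a)=\{z\in[B]:\ r(x,a,z,S)\notin T(Z)\text{ for some }S\}.$$

**Definition 2** With respect to $Z$:

(a) A pair $(x,a)$ is *heavy* if $|A(x,a)|\ge\delta B/\Delta$.

(b) A probe $p(x,O)$ is *typical* if $O$ meets $A(x',a')$ for every heavy pair $(x',a')$ with $x'\in\Gamma(x)$.

(c) A clause of $Z$ is *regular at $x$* if it contains $I_x$ and its owner is a typical probe of $x$. It is *irregular* if it is regular at no variable.

(d) A clause that is regular at $x$ *accepts* the label $a$ if $(x,a)$ is heavy and the clause contains no alarm $y(x;x',a')$ with $(x',a')$ in conflict with $(x,a)$.

At most $Q$ clauses are regular at any one variable.

Independently of $Z$, call a clause *long* if there are more than $\delta B$ blocks in which it has at least two items. A clause of $Z$ lies inside a transaction, so if it is not long it has at most $\delta Bb+B+3\chi B\le2\delta w$ items. Therefore

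$$|Z|\le w\cdot(\text{number of long clauses of }Z)+2\delta nw.\tag{4}$$

**Lemma 6** *At most $3\delta n_0$ clauses of $Z$ are irregular.*

*Proof* At most $\delta n_0$ clauses have an owner that is not a probe.

A random $K$-subset of $[B]$ misses the set $A(x',a')$ of a heavy pair with probability at most $(1-\delta/\Delta)^K$. For each $x$ there are at most $\Delta$ pairs to consider. By the choice of $K_0$, at most $\delta n_0$ probes are not typical.

It remains to count the clauses $X$ with an owner $p(x,O)$ for which $J=X\cap I_x$ is a proper subset of $I_x$. We claim that the triple $(\kappa(x),J,O)$ determines $X$. Suppose that $X'$, with owner $p(x',O)$, has the same triple. Then $J\subset I_{x'}$, and the two owners differ only in address items. Hence $X\subseteq p(x',O)$. This probe is private to $X'$, so $X=X'$.

The set $J$ misses one of the $k$ groups and has at most one item in each of the others. By Eq. (2), there are at most $\chi k(q+1)^{k-1}Q\le\delta n_0$ triples. □

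**Lemma 7** *Let the clause $X$ of $Z$ be regular at $x$.*

(a) *$X$ contains $y(x;x',a')$ for every heavy pair $(x',a')$ with $x'\in\Gamma(x)$.*

(b) *If $X$ accepts $a$, then $(x,a)$ conflicts with no heavy pair.*

(c) *If $X$ is long, then it accepts some label.*

*Proof* Let $p(x,O)$ be the owner of $X$.

(a) Since the owner is typical, some witness $t=r(x',a',z,S)$ with $z\in O$ lies outside $T(Z)$. By (P3), the only item of $p(x,O)$ that $t$ lacks is $y(x;x',a')$. We have $X\subseteq p(x,O)$ and $X\not\subseteq t$, so $X$ contains this item.

(b) This follows from (a) and the definition of acceptance.

(c) There are at most $\Delta$ pairs $(x',a')$ with $x'\in\Gamma[x]$. The sets $A(x',a')$ of those that are not heavy cover at most $\delta B$ indices. Since $X$ is long, some uncovered index $z$ has $|X\cap W_z|\ge2$.

Take $e\in X\cap W_z$ and a critical transaction $t$ for $e$. Then $t$ contains $I_x$, and it contains some but not all of $W_z$. By (P1), $t=r(x',a',z,S)$ with $x'\in\Gamma[x]$. Since $t\notin T(Z)$, we have $z\in A(x',a')$. By the choice of $z$, the pair $(x',a')$ is heavy.

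If $x'\ne x$, then $X$ contains $y(x;x',a')$ by (a), while $t$ lacks it by (P3). This contradicts $X\setminus\{e\}\subseteq t$. Hence $x'=x$. Now (P2) and $X\setminus\{e\}\subseteq t$ show that $X$ accepts $a'$. □

**Lemma 8** *If the conflict system has value at most $\delta$, the dataset is poor.*

*Proof* Let $Z$ be a minDNF. For each variable at which some long clause is regular, choose a label accepted by that clause, using Lemma 7(c). The chosen pairs are heavy, so by Lemma 7(b) no two of them conflict. There are thus at most $\delta s$ such variables, and at most $\delta n_0$ long regular clauses. By Lemma 6, $Z$ has at most $4\delta n_0$ long clauses. Equation (4) gives $|Z|\le6\delta nw$. □

### 4.5 Choice of parameters

*Proof of Theorem 2* Take a conflict system from Fact 2. Disjoint copies preserve the value, so we may assume that $s$ is large. By Lemmas 2, 5 and 8, a sampler with non-uniformity at most $2^{(1-\epsilon)nw}$ on the dataset distinguishes the two cases of Fact 2, with one-sided error. It remains to satisfy Eq. (2).

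For part (a), take $k=1$, $q=s$, $B=B_0$ and $K=K_0$. Equation (2) holds once $s\ge\chi/\delta$. The length $w$ is constant, and the dataset has $O(s)$ transactions and items.

For parts (b) and (c), let $\lambda=6\chi/\delta$. Let $k$ be the least integer with $(\lambda k)^k\ge s$, and put $q=\lambda k$ and $B=kq$. The minimality of $k$ gives $k=O(\log s/\log\log s)$ and $q^k\le3qs$. Replace the system by $\lfloor q^k/s\rfloor$ disjoint copies, so that now $q^k/2\le s\le q^k$. Since $k\le q$,

$$\chi k(q+1)^{k-1}\le3\chi kq^{k-1}=\delta q^k/2\le\delta s .$$

Also $B\ge\max(B_0,k)$ for large $s$. The number of items is

$$m=bB+\chi(B+\chi d+kq)\le w=O(k^2)=o(\log^2s).$$

In particular, non-uniformity at most $2^{(1-\epsilon)nm}$ implies non-uniformity at most $2^{(1-\epsilon)nw}$.

For (b), take $K=K_0$. Then $s\le n\le2sB^{K_0}$. So the reduction takes polynomial time, and $m\le\log^2n$.

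For (c), take $K=\lfloor\delta B\rfloor$. Then $2^K\le Q\le2^B$. The lower bound gives $m=O(B)=O(\log n)$. The upper bound shows that the dataset can be built, and the sampler run, in time $s^{O(\log s)}$. □

The same gap rules out other kinds of guarantee.

**Corollary 1** *Let $\epsilon<1/2$. Consider any setting of Theorem 1 or 2, under the complexity assumption made there, and write its bound as $2^{(1-\epsilon)N}$.*

(a) *For fixed $j$, no polynomial-time sampler is always within variation distance $1-N^{-j}$ of the uniform distribution.*

(b) *No deterministic polynomial-time algorithm always estimates the number of patterns within a factor $2^{(1/2-\epsilon)N}$. The fixed answer $2^{N/2}$ is always within a factor $2^{N/2}$.*

*Proof* In parts (b) and (c) of Theorem 2 our datasets have $nm\le nw$. Enlarging $N$ weakens both guarantees, so there we may take $N=nw$.

On a rich dataset, the patterns of size at most $\eta N$ have uniform measure at most $2^{-N/2}$. A sampler as in (a) therefore outputs a larger pattern with probability at least $N^{-j}-2^{-N/2}$. Polynomially many repetitions distinguish rich from poor.

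For (b), the bounds $2^{(1-\eta)N}$ and $2^{h(\eta)N}$ on the number of patterns in the two cases differ by a factor of at least $2^{(1-\epsilon/2)N}$. This exceeds the square of the allowed error. The last claim follows from Lemma 1. □

## 5 An unconditional bound for Markov chains

Li and Zaki (2016, Sect. 4.1) also consider a state space that contains only minDNFs, with moves that add or delete a whole clause. They set it aside because it requires all minANDs to be mined first. For transactions of bounded length that step is cheap. We show that the walk can nevertheless be very slow, even if much larger moves are allowed.

Let $\tau$ be the number of steps an ergodic chain needs, from the worst initial state, to come within variation distance $1/4$ of its stationary distribution $\pi$. Let $\mathbf P$ be its transition matrix. The bottleneck bound (Levin and Peres 2017, Sect. 7.2) states that every non-empty set $U$ of states with $\pi(U)\le1/2$ satisfies

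$$\tau\ge\frac{\pi(U)}{4\sum_{u\in U,\,v\notin U}\pi(u)\mathbf P(u,v)}.\tag{5}$$

**Theorem 3** *For every $\epsilon\in(0,1)$ there are constants $w$ and $\delta>0$, and datasets with arbitrarily large $n$ and transaction length at most $w$, for which the following holds. Consider any ergodic Markov chain on the set of minDNFs in which a step deletes or alters at most $\delta n$ clauses. If its stationary distribution has non-uniformity $\rho$, then*

$$\rho\,\tau\ge2^{(1-\epsilon)nw}.$$

*Proof* For a suitable constant $d\ge2$ there are arbitrarily large $d$-regular graphs on $s$ vertices in which any two sets of at least $\delta s$ vertices are joined by an edge. By the expander mixing lemma, it suffices that all nontrivial eigenvalues have absolute value below $\delta d$ (Hoory et al. 2006).

Take such a graph. Give every variable the labels 1 and 2, and let adjacent variables conflict when their labels differ. Build the dataset with the parameters of Theorem 2(a).

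Call a minDNF *large* if it has more than $10\delta n_0$ long clauses, and *small* otherwise. By Eq. (4), a small minDNF has size at most $\eta nw$. By Lemma 1 there are at most $2^{h(\eta)nw}$ of them.

*Every large minDNF has a phase.* Let $H_a(Z)$ be the set of variables $x$ with $(x,a)$ heavy. Let $D_a\subseteq H_a(Z)$ be the set of variables at which some long regular clause accepts $a$. If $Z$ is large, Lemmas 6 and 7(c) give $|D_1\cup D_2|>7\delta s$, so $|D_a|\ge\delta s$ for some $a$. By Lemma 7(b), no edge joins $D_a$ to $H_{3-a}(Z)$. Hence

$$|H_a(Z)|\ge\delta s>|H_{3-a}(Z)|.$$

This determines $a$, which we call the *phase* of $Z$. Let $U_a$ be the set of large minDNFs of phase $a$.

Apply the proof of Lemma 5 to the constant labeling $a$. The resulting expressions have $n_0$ long clauses and make every pair $(x,a)$ heavy. Thus $|U_a|\ge2^{(1-\eta)nw}$ for $a=1,2$.

*No step joins the two phases.* Let $Z\in U_1$ and $Z'\in U_2$, and consider their common long clauses. At most $6\delta n_0$ of them are irregular in $Z$ or in $Z'$. Each of the others is regular in both at the same variable $x$, because a probe contains only one address.

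Fewer than $\delta s$ variables have no neighbor in $H_1(Z)$, and fewer than $\delta s$ lie in $H_1(Z')$. These variables account for at most $2\delta n_0$ further clauses.

Suppose that a common long clause $X$ is regular in both expressions at some other variable $x$. By Lemma 7(a) applied to $Z$, it contains $y(x;x',1)$ for a neighbor $x'$. By Lemma 7(c) applied to $Z'$, it accepts a label, which must be 2 since $x\notin H_1(Z')$. But $(x,2)$ conflicts with $(x',1)$, a contradiction.

So $Z$ and $Z'$ share at most $8\delta n_0$ long clauses. Each therefore has more than $2\delta n_0\ge\delta n$ clauses that the other lacks, and no step leads from one to the other.

*The bottleneck.* Choose $a$ with $\pi(U_a)\le1/2$. Every step leaving $U_a$ enters a small state. By stationarity, the sum in Eq. (5) is at most the stationary probability of the small states. Therefore

$$\tau\ge\frac{2^{(1-\eta)nw}\min\pi}{4\cdot2^{h(\eta)nw}\max\pi}\ge\frac{2^{(1-\epsilon/2)nw}}{4\rho},$$

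which proves the claim for large $n$. □

These datasets have at most $2^{nw}$ minDNFs. If $M$ is their number, a chain as in Theorem 3 with uniform stationary distribution thus needs at least $M^{1-\epsilon}$ steps to mix.

## 6 Conclusions

Assuming NP ≠ RP, we determined the best worst-case non-uniformity of polynomial-time samplers for minANDs and minDNFs, up to a factor $1-\epsilon$ in the exponent. Coin flipping attains it. For minDNFs without negation this remains true when transactions have a sufficiently large constant length.

These are worst-case results, and they do not contradict the stationary analysis or the experiments of Li and Zaki (2016). They show that, under the same assumption, no efficiently computable choice of weights, pruning rules, jumps or restarts can turn a stationary guarantee into a polynomial-time one. The unconditional Theorem 3 covers only chains that stay on the minDNFs. Chains that also visit non-minimal expressions, including the one Li and Zaki implement, are covered by the conditional Theorems 1 and 2.

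Three questions remain. Our constant $w$ is large, and we do not know the smallest transaction length at which near-uniform sampling becomes hard. We also do not know whether Theorem 2(c) follows from NP ≠ RP alone, or whether the bounds for few items extend to expressions with negation.
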